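# Monte-Carlo Planning at an Exponential Rate Independent of the Tree Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We present an anytime planning algorithm whose probability of recommending a wrong root action decays exponentially, with constants that do not depend on the depth or branching factor of the tree. Xiao et al. gave the bound $Ct\exp\{-t/(\log t)^3\}$ for maximum entropy tree search, and other planners reach $Ce^{-kt}$, with tree-dependent constants in both cases. Suppose that a rollout policy produces, with probability $\eta$, a line of play whose value exceeds that of every suboptimal root action by $\gamma$. Our algorithm knows neither number. With unit noise, its error probability after any number $t$ of simulations is at most $13\exp\{-ct\eta\gamma^2/\log^{1+o(1)}(1/\gamma)\}$, where $c$ is universal and $o(1)$ refers to $\gamma\to0$. We also determine the price of not knowing the margin: a margin-dependent factor in the exponent is attainable if and only if it is summable over dyadic scales. A rate of this kind is known to be impossible for the task of returning one good line of play. Our algorithm avoids that obstacle by comparing mixtures of lines.

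## 1 Introduction

Monte-Carlo tree search is meant for trees that are too large to enumerate, yet its standard guarantees become informative only after the tree has been explored. Xiao, Mei, Huang, Schuurmans and Müller [1] improved on the polynomial rate of UCT [2] with their algorithm MENTS. Their main theorem bounds its error probability by $Ct\exp\{-t/(\log t)^3\}$ for sufficiently large $t$. Bounds of the form $Ce^{-kt}$ are known for other planners [4, 5, 6]. In all these results, the constants or the time from which the bound applies depend on the tree.

One would like the rate to depend only on how often the rollout policy finds a good line, and on how good that line is. If both numbers are known, it suffices to repeat a small search many times and take a majority vote. If they are unknown, one can treat the leaves as the arms of a large bandit and look for a good arm [10, 11]. This puts logarithms of the budget or of the tree size into the exponent. The loss is inherent in that approach: the optimal probability of failing to find a good arm in an infinite reservoir is $\exp\{-\Theta(t/\log^2t)\}$ [13].

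We show that choosing a root action does not incur this loss. We start with a one-step problem, the *labelled bandit*, for which we prove a lower bound and show that halving produces a good *mixture* of arms at some unknown intermediate round. We then develop *Mixture Tournament Search* (MiTS), which keeps all these mixtures and selects among them by a weighted tournament. Its error exponent is linear in $t$, holds for every $t$, requires no temperature condition, and does not involve the size of the tree. The lower bound shows that its dependence on the rollout probability and the gap is the best possible for a guarantee of this kind.

## 2 Background

### 2.1 Online Planning

We use the model of [1]: an episodic MDP with horizon $H$, action set $\mathcal A$, deterministic transitions and rewards, and a noisy evaluation at the end of each episode. A *plan* $\ell$ is a sequence of actions, that is, a leaf of the look-ahead tree. Its first action is $a(\ell)$ and its expected return is $\mu(\ell)$, scaled to lie in $[0,1]$.

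One *simulation* of $\ell$ returns $\mu(\ell)$ plus centred $\sigma^2$-subgaussian noise, drawn afresh from a law that may depend on $\ell$. We take $\sigma\ge1$, enlarging it if necessary. Define

$$Q^*(a)=\sup_{\ell:\,a(\ell)=a}\mu(\ell),\qquad V^*=Q^*(a^*),\qquad Q_2=\sup_{a\ne a^*}Q^*(a),\qquad \Delta=V^*-Q_2,$$

where $a^*$ is the optimal root action. We assume $\Delta>0$. After $t$ simulations a planner recommends an action $a_t$.

### 2.2 Maximum Entropy Tree Search

MENTS backs up softmax values at a temperature $\tau$. It samples from the resulting Boltzmann policy, mixed with a vanishing amount of uniform exploration. Theorem 5 of [1] states that, if $\tau$ is small enough relative to the gap, then for some constant $C$ and all large enough $t$,

$$\mathbb P(a_t\ne a^*)\le Ct\exp\{-t/(\log t)^3\}.\tag{1}$$

The analysis is an induction over the depth that loses a factor depending on $|\mathcal A|$ at each level.

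### 2.3 Rollout Policies

Let $\tilde\pi$ be the distribution over plans generated by a rollout policy, such as the uniform policy or a policy network. A plan can be drawn during its first simulation, so draws need no extra budget. For a *margin* $\gamma\in(0,\Delta]$, put $\alpha=Q_2+\gamma$ and

$$\eta=\tilde\pi(\mu\ge\alpha),\qquad \beta=\sup_{\delta\ge\gamma}\frac{\gamma^2}{\delta^2}\,\tilde\pi(\mu\ge\alpha-\delta),\qquad M=\frac{\sigma^2}{\gamma^2}\,\beta\log_2^3\frac2\beta .\tag{2}$$

We consider only margins with $\eta>0$.

The quantity $\eta$ is the chance that a rollout beats every suboptimal root action by $\gamma$. In maximum entropy terms, $\log(1/\eta)$ is the smallest relative entropy with respect to $\tilde\pi$ of a policy that plays only such plans. The quantity $\beta$ is small when most plans are far from good and hence cheap to discard.

We have $\eta\le\beta\le1$, and taking $\delta=1$ gives $\beta\ge\gamma^2$. Since $\beta\log_2^3(2/\beta)\le9$ on $(0,1]$,

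$$1\le M\le 9\sigma^2/\gamma^2.\tag{3}$$

## 3 Label Identification in Stochastic Bandits

This section isolates the one-step problem behind our planner. We give a lower bound first and then a sampling strategy. Proofs are in the appendices.

### 3.1 The Labelled Bandit

In a labelled bandit, each arm $\ell$ has a visible label $a(\ell)$ and an unknown mean $\mu(\ell)$. The learner must name the label of the best arm, but need not name the arm. A tree with zero intermediate rewards is such a problem, with plans as arms and root actions as labels.

The following theorem says that a learner has to divide its budget among the possible scales of the gap. Write $\Delta_j=2^{-j/2}$.

**Theorem 1.** *Let $\eta\in(0,1/16]$ and $t\ge1$. Consider $L\ge1280t+9/\eta$ arms, split equally between two labels. For every algorithm using at most $t$ samples, there are numbers $\kappa_j\ge0$ with $\sum_{j\ge4}\kappa_j\le1$ such that the following holds. For each $j\ge4$, there is a Bernoulli problem with gap $\Delta=\Delta_j$ and at least $\eta L$ optimal arms on which*

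$$\mathbb P(a_t\ne a^*)\ge\tfrac18\exp\{-5120\,t\eta\Delta_j^2\kappa_j\}.$$

The algorithm in Theorem 1 may know $t$, $L$ and $\eta$.

### 3.2 Halving with Snapshots

A *bracket* has a level $j\ge0$ and a size $n=2^I\ge2$. It draws $n$ entries independently from $\tilde\pi$, treating repeated plans as distinct entries. Let $S_0$ be the set of entries. In round $i=0,\dots,I-1$, it does the following.

1. Simulate each entry of $S_i$ afresh $m_i=2^j\lceil 2^i/(i+1)^2\rceil$ times.
2. Let $S_{i+1}$ be the half of $S_i$ with the largest sample means in this round.
3. Find the most frequent label in $S_{i+1}$. Record as the *snapshot* $\pi_{j,i}$ the uniform distribution on the entries of $S_{i+1}$ with that label.

Ties are broken by any fixed rule. The number of simulations is at most

$$n2^j\sum_{i\ge0}\big((i+1)^{-2}+2^{-i}\big)\le4n2^j.\tag{4}$$

A snapshot is a stochastic policy with a single root action. Its value is $V(\pi)=\mathbb E_{\ell\sim\pi}\mu(\ell)$.

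**Theorem 2.** *Fix a margin $\gamma$ and suppose that $2^j\ge2^{13}M$. With probability at least $1-5e^{-n\eta/20}$, there is a round $i$ with $2^i\le4/\eta$ such that*

$$V(\pi_{j,i})\ge Q_2+\gamma/4.$$

The round in Theorem 2 still has of order $n\eta$ survivors. Spoiling its snapshot therefore takes of order $n\eta$ separate unlucky events. Later rounds lose this protection, and the learner does not know where to stop. This is why every snapshot is kept.

## 4 Mixture Tournament Search

MiTS runs brackets at all levels and then chooses among their snapshots. The number of snapshots grows with the budget, so testing them equally would put logarithms of $t$ back into the exponent. Instead, each snapshot receives a fixed weight, and a light candidate must win a series of increasingly accurate comparisons before it can be chosen.

### 4.1 Algorithmic Design

**Matches.** To sample a candidate policy, draw a plan from it and simulate that plan. A *match of size $m$* samples two candidates $m$ times each, and the larger sample mean wins.

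**The tournament.** The input is a power of two $T$ and a finite list of candidates whose positive weights sum to at most one. A candidate of weight $w$ belongs to class $g=\lceil\log_2(1/w)\rceil$. Classes with $2^g>T$ are discarded.

- Each class plays a knockout. At stage $r=0,1,\dots$, its remaining candidates are paired, with one bye if needed, in matches of size $\lceil(3/2)^rT2^{-g}\rceil$.
- The class winners then enter in decreasing order of $g$. The first becomes champion. Each later one, from class $g$, plays the champion in a match of size $T2^{-g}$, and the winner becomes champion.

For a class of $N_g$ candidates, any stage $r$ that is played involves at most $2N_g2^{-r}$ of them. Each is sampled at most $2(3/2)^rT2^{-g}$ times. The knockouts therefore cost at most $16T\sum_gN_g2^{-g}\le16T$ simulations. The remaining matches cost at most $4T$.

**The planner.** Fix weights $\rho_j\ge0$ with $\sum_{j\ge0}\rho_j\le1$. The default is

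$$\rho_j=\frac1{\log_2(j+2)}-\frac1{\log_2(j+3)}.\tag{5}$$

MiTS runs epochs with $T=1,2,4,\dots$, each consisting of two steps.

1. For every $j$ with $T\rho_j2^{-j}\ge2$, run a bracket of level $j$. Its size is the largest power of two not exceeding $T\rho_j2^{-j}$.
2. Run the tournament on the snapshots of this epoch, giving $\pi_{j,i}$ the weight $\rho_j/(2(i+1)^2)$.

At any time, MiTS recommends the root action of the champion of the last completed epoch, or an arbitrary action if there is none. By (4), an epoch uses at most $24T$ simulations. The algorithm is not given $t$, $\sigma$, $\Delta$, $\gamma$ or $\eta$.

### 4.2 Theoretical Analysis

We first show that the tournament competes with each candidate at a rate set by that candidate's own weight, however many others take part.

**Theorem 3.** *Let $\pi$ be a candidate of weight $w$ and let $\epsilon\in(0,1]$. With probability at least $1-8\exp\{-Tw\epsilon^2/(6400\sigma^2)\}$, the tournament returns a champion of value greater than $V(\pi)-\epsilon$.*

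A champion of value greater than $Q_2$ must have root action $a^*$. Combining Theorems 2 and 3 gives the main result.

**Theorem 4.** *For every tree, rollout policy and margin $\gamma\in(0,\Delta]$, every integer $j$ with $2^j\ge2^{13}M$, and every $t\ge1$, MiTS satisfies*

$$\mathbb P(a_t\ne a^*)\le13\exp\{-2^{-17}\rho_j2^{-j}\eta\,t\}.\tag{6}$$

*In particular, let $\psi(y)=\log(16y)\,(\log\log(16y))^2$. With the weights (5), there are universal constants $c,c'>0$ such that*

$$\mathbb P(a_t\ne a^*)\le13\exp\Big\{-\frac{c\,\eta\,t}{M\psi(M)}\Big\}\le13\exp\Big\{-\frac{c'\,t\,\eta\gamma^2}{\sigma^2\,\psi(\sigma^2/\gamma^2)}\Big\}.\tag{7}$$

In the setting of (1), take the uniform rollout policy and $\gamma=\Delta$. Then $\eta\ge|\mathcal A|^{-H}$, so (7) gives a linear exponent on every problem covered by (1), with no waiting time and no temperature condition.

The larger gain comes when good lines are not rare. Suppose that a plan is optimal whenever it gets $h$ critical moves right, at depths that are unknown and may depend on earlier play. Then $\eta\ge|\mathcal A|^{-h}$, and the last bound in (7) is the same for every horizon $H$.

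Theorems 1 and 4 together identify all attainable size-free rates. Let $\mathcal C(j,\eta)$ be the class of complete binary trees, of any depth, with $\sigma=1$, root gap $\Delta_j$, and at least a fraction $\eta$ of optimal leaves.

**Theorem 5.** *For a positive sequence $(r_j)_{j\ge4}$, the following are equivalent.*

1. *There are a planner and constants $c>0$ and $C_j<\infty$ such that, for all $j$, $\eta$, $t$ and all problems in $\mathcal C(j,\eta)$,*
$$\mathbb P(a_t\ne a^*)\le C_j\exp\{-c\,t\eta\Delta_j^2r_j\}.$$
2. *$\sum_jr_j<\infty$.*

*When these hold, MiTS attains the bound with $C_j=13$.*

For example, no planner attains the exponent $t\eta\Delta^2/\log(1/\Delta)$ up to a constant factor. Dividing it further by $(\log\log(1/\Delta))^2$ makes it attainable.

**Remark 1 (mixtures).** Give all arms the same label, and let $\alpha\in[0,1]$ and $\gamma\in(0,1]$ in (2) be arbitrary. The proof of Theorem 4 then shows that the champion has value above $\alpha-\gamma$, except with the probability in (6). A good mixture can thus be found with failure probability $e^{-\Omega(t)}$, although a good single arm cannot [13].

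**Remark 2 (other planners).** Any method that returns a plan can be added. Halve the tournament weights, run that method for $T$ simulations in each epoch, and enter its plan with weight $1/2$. Theorem 4 changes only in its constant. By Theorem 3, the epoch's error probability is also at most the probability that the added plan has value below $Q_2+\Delta/2$, plus $8\exp\{-T\Delta^2/(51200\sigma^2)\}$. Guarantees tailored to small trees can therefore be retained.

**Remark 3 (general plans).** The proofs use only that a plan can be simulated repeatedly and that $\mu(\ell)\le Q^*(a(\ell))$. Theorem 4 therefore covers infinite action sets. It also covers stochastic transitions, with $\tilde\pi$ a distribution over deterministic policies, although $\eta$ may then be very small.

## 5 Related Work

Dam et al. [3] extend (1) to other convex regularizers. Exponents linear in $t$ are given for BRUE [5], for the Boltzmann planners BTS and DENTS [4], and for VarDE-MCTS [6], all with tree-dependent constants. Explicit gap-dependent bounds are known for game trees at fixed confidence [8] and for depth-two trees at fixed budget [7]. These methods sample every leaf. Guarantees in terms of the probability that a policy assigns to a solution appear in noiseless search [19].

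The closest results concern bandits with many arms. Zhao et al. [10] show that Sequential Halving [9] and an anytime bracketed version benefit from the number of good arms, up to logarithmic factors in the number of arms or the budget. When every suboptimal arm has gap at least $\Delta$, de Heide et al. [11] obtain an exponent of order $t\eta\Delta^2/\log t$ and show that $t\eta\Delta^2$ cannot be exceeded in order. Without that separation, Grossman and Moshkovitz [12] obtain order $t/\log^2t$, and Gong and Sellke [13] prove it optimal. For the root action, Theorem 4 removes all logarithms of the budget and of the number of arms, and assumes no separation between leaves. Theorem 5 shows that order $t\eta\Delta^2$ is itself out of reach when the gap is unknown.

Several of our tools are borrowed. Running halving in brackets of different sizes is the idea of Hyperband [14]. Knockouts with growing match lengths come from noisy maximum selection [15, 16]. Adaptation to an unknown fraction and gap at logarithmic cost was studied at fixed confidence in [17]. The symmetric mixture in our lower bound is a standard device in testing [21]. The argument that effort must be split among scales has precedents in restart strategies [18] and fixed-budget bandits [20]. Our contributions are the use of intermediate survivor sets as mixed candidates, their weighted selection, and the resulting matching bounds.

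## 6 Conclusion

The optimal root action can be identified at an exponential rate that depends on the rollout policy and the margin, but not on the size of the tree. A summability condition describes exactly what it costs not to know the gap.

The guarantee is for a new planner and makes no claim about MENTS itself. The numerical constants have not been optimized, and we report no experiments. Our lower bound addresses $\eta$ and the gap. The best logarithmic dependence on $\beta$ remains open.

## References

[1] C. Xiao, J. Mei, R. Huang, D. Schuurmans, M. Müller. Maximum entropy Monte-Carlo planning. NeurIPS, 2019.

[2] L. Kocsis, C. Szepesvári. Bandit based Monte-Carlo planning. ECML, 2006.

[3] T. Dam, C. D'Eramo, J. Peters, J. Pajarinen. Convex regularization in Monte-Carlo tree search. ICML, 2021.

[4] M. Painter, M. Baioumy, N. Hawes, B. Lacerda. Monte Carlo tree search with Boltzmann exploration. NeurIPS, 2023.

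[5] Z. Feldman, C. Domshlak. Simple regret optimization in online planning for Markov decision processes. JAIR, 2014.

[6] K. Luong, N. Nguyen, H. Ta, H. T. Tran, T. Dam. Variance driven exploration. arXiv:2608.21995, 2026.

[7] Y. Li, T. Nguyen, K.-S. Jun. ε-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324, 2026.

[8] E. Kaufmann, W. Koolen. Monte-Carlo tree search by best arm identification. NeurIPS, 2017.

[9] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.

[10] Y. Zhao, C. Stephens, C. Szepesvári, K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. ICML, 2023.

[11] R. de Heide, J. Cheshire, P. Ménard, A. Carpentier. Bandits with many optimal arms. NeurIPS, 2021.

[12] O. Grossman, D. Moshkovitz. Amplification and derandomization without slowdown. SIAM J. Computing, 2020.

[13] X.-Y. Gong, M. Sellke. Asymptotically optimal quantile pure exploration for infinite-armed bandits. NeurIPS, 2023.

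[14] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, A. Talwalkar. Hyperband. JMLR, 2018.

[15] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Computing, 1994.

[16] M. Falahatgar, A. Orlitsky, V. Pichapati, A. T. Suresh. Maximum selection and ranking under noisy comparisons. ICML, 2017.

[17] K. Jamieson, D. Haas, B. Recht. The power of adaptivity in identifying statistical alternatives. NeurIPS, 2016.

[18] M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. Information Processing Letters, 1993.

[19] L. Orseau, L. Lelis, T. Lattimore, T. Weber. Single-agent policy tree search with guarantees. NeurIPS, 2018.

[20] A. Carpentier, A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.

[21] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

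## A Proofs for the Labelled Bandit

We use the following standard inequalities.

- A binomial variable $B$ with mean $\nu$ satisfies $\mathbb P(B\le\nu/2)\le e^{-\nu/8}$, and $\mathbb P(B\ge y)\le(e\nu/y)^y$ for $y>\nu$.
- A centred $s^2$-subgaussian variable $Z$ satisfies $\mathbb P(Z\ge y)\le e^{-y^2/(2s^2)}$ for $y\ge0$, and $\mathbb Ee^{Z^2/(4s^2)}\le\sqrt2$.

### A.1 Proof of Theorem 1

Let $\mathbb P_0$ be the law of the history, including the algorithm's randomness, when every arm is Bernoulli$(1/2)$. Encode an observation $X$ as $\xi=2X-1$.

Fix an arm. Let $N_s$ be its number of samples in the first $s$ rounds and $W_s$ the sum of their encodings. Put $R_s=N_s+\max_{u\le s}W_u^2$. For $d\in(0,1/2]$, define

$$\Lambda_s=\tfrac12\prod(1+d\xi)+\tfrac12\prod(1-d\xi)=(1-d^2)^{N_s/2}\cosh(W_s\operatorname{artanh}d),$$

where the products run over those samples. Under $\mathbb P_0$, the processes $\Lambda_s$, $W_s$ and $W_s^2-N_s$ are martingales, and $\Lambda_0=1$.

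**Lemma 1.** *We have $\mathbb E_0R_t\le5\,\mathbb E_0N_t$ and*

$$\mathbb E_0\min\{|\Lambda_t-1|,(\Lambda_t-1)^2\}\le4\,\mathbb E_0\min\{1,d^4R_t^2\}.$$

*Proof.* The first claim follows from Doob's $L^2$ inequality and $\mathbb E_0W_t^2=\mathbb E_0N_t$.

For the second, let $A=\{d^2R_t\le1\}$. We have $\operatorname{artanh}d\le1.1d$, and $\cosh(1.1y)\le1+y^2$ for $|y|\le1$. On $A$, this gives

$$1-d^2N_t\le\Lambda_t\le1+d^2W_t^2,$$

so $(\Lambda_t-1)^2\le d^4R_t^2$.

On $A^c$, let $\theta\le t$ be the first time at which $d^2R_\theta>1$. Then $d|W_\theta|\le1+d\le3/2$, so $\Lambda_\theta\le\cosh(1.65)<3$. Optional stopping gives

$$\mathbb E_0[\Lambda_t;A^c]=\mathbb E_0[\Lambda_\theta;A^c]\le3\,\mathbb P_0(A^c).$$

Hence $\mathbb E_0[|\Lambda_t-1|;A^c]\le4\,\mathbb P_0(A^c)$. Adding the two parts proves the claim. ∎

*Proof of Theorem 1.* Choose a label $a$ with $\mathbb P_0(a_t=a)\le1/2$, and let $p=4\eta\le1/4$. For $j\ge4$, draw a random problem as follows. Arms with the other label have mean $1/2$. Each arm with label $a$ independently has mean $1/2+\Delta_j$, $1/2-\Delta_j$ or $1/2$, with probabilities $p$, $p$ and $1-2p$.

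Let $\bar{\mathbb P}_j$ be the law of the history averaged over this draw. By independence of the means,

$$\frac{d\bar{\mathbb P}_j}{d\mathbb P_0}=\prod_{\ell:\,a(\ell)=a}(1+y_\ell),\qquad y_\ell=2p\,(\Lambda_t(\ell)-1),$$

where $\Lambda_t(\ell)$ is taken with $d=d_j=2\Delta_j\le1/2$.

We have $\mathbb E_0y_\ell=0$ and $y_\ell\ge-1/2$. Also, $y-\log(1+y)\le\min\{|y|,y^2\}$ for $y\ge-1/2$. Lemma 1 therefore gives

$$K_j:=\mathrm{KL}(\mathbb P_0\,\|\,\bar{\mathbb P}_j)=\sum_\ell\mathbb E_0\big[y_\ell-\log(1+y_\ell)\big]\le8p\sum_\ell\mathbb E_0\min\{1,d_j^4R_t(\ell)^2\}.$$

The numbers $d_j^{-2}$ are distinct powers of two. Splitting the sum at $d_j^{-2}=R$ into two geometric series shows that $\sum_j\min\{d_j^{-2},d_j^2R^2\}\le4R$ for every $R\ge0$. Consequently,

$$\sum_j\frac{K_j}{d_j^2}\le32p\sum_\ell\mathbb E_0R_t(\ell)\le160pt=640\eta t.$$

Thus the numbers $\kappa_j=K_j/(2560\,t\eta\Delta_j^2)$ sum to at most one.

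The event $\{a_t\ne a\}$ has $\mathbb P_0$-probability at least $1/2$. The data processing inequality gives $K_j\ge\frac12\log\big(1/\bar{\mathbb P}_j(a_t\ne a)\big)-\log2$, that is,

$$\bar{\mathbb P}_j(a_t\ne a)\ge\tfrac14e^{-2K_j}.$$

The number of arms with mean $1/2+\Delta_j$ is binomial with mean $2\eta L$. It is below $\eta L$ with probability at most

$$e^{-\eta L/4}\le e^{-9/4}e^{-320\eta t}\le\tfrac18e^{-2K_j},$$

where we used $2K_j\le5120\,t\eta\Delta_j^2\le320\eta t$. Hence some problem with at least $\eta L$ such arms has $\mathbb P(a_t\ne a)\ge\frac18e^{-2K_j}$. In that problem $a^*=a$ and the gap is $\Delta_j$. ∎

### A.2 Proof of Theorem 2

Define the tolerances $\epsilon_i>0$ by

$$\epsilon_i^2=4\sigma^2(i+1)^32^{-i-j},\qquad\text{so that}\qquad m_i\epsilon_i^2\ge4\sigma^2(i+1).\tag{8}$$

The next lemma says that, while the tolerance is large compared with the margin, few plans are good enough to compete.

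**Lemma 2.** *If $2^j\ge2^{13}M$ and $4\epsilon_i\ge\gamma$, then $\tilde\pi(\mu\ge\alpha-4\epsilon_i)\le2^{-i}/16$.*

*Proof.* Let $b=64\sigma^22^{-j}/\gamma^2$ and $\lambda=\log_2(2/\beta)\ge1$. The two assumptions read

$$b\beta\lambda^3\le1/128,\qquad (4\epsilon_i/\gamma)^2=b(i+1)^32^{-i}\ge1.$$

For all integers $i\ge0$ we have $(i+1)^3\le46\cdot2^{i/2}$. Hence $2^{i/2}\le46b\le1/\beta$, which gives $i+1\le2\lambda$. By the definition of $\beta$,

$$\tilde\pi(\mu\ge\alpha-4\epsilon_i)\le\beta b(i+1)^32^{-i}\le8b\beta\lambda^32^{-i}\le2^{-i}/16.\qquad∎$$

*Proof of Theorem 2.* Put $x=n\eta$. We may assume $x\ge20$, since otherwise the claim is vacuous. Let $n_i=|S_i|=n2^{-i}$, and call round $i$ *early* if $n_i\ge x/4$, or equivalently $2^i\le4/\eta$.

For each entry $k$, generate in advance its plan, with mean $\mu_k$, and its sample means $\hat\mu_{k,i}$ for all rounds, whether or not they are used. These data are independent and identically distributed across entries. Call entry $k$ *steady* if $\mu_k\ge\alpha$ and $\hat\mu_{k,i}\ge\alpha-\epsilon_i$ for every $i$. We consider three events.

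**(E1) There are at least $x/4$ steady entries.** By (8), an entry with $\mu_k\ge\alpha$ fails to be steady with probability at most $\sum_{i\ge0}e^{-2(i+1)}<1/2$. The number of steady entries is therefore binomial with mean at least $x/2$. So (E1) fails with probability at most $e^{-x/16}$.

**(E2) In every early round, $\sum_{k\in S_i}(\hat\mu_{k,i}-\mu_k)^2\le n_i\epsilon_i^2$.** Condition on the plans and the previous rounds, which determine $S_i$. The errors in round $i$ are then independent and $\sigma^2/m_i$-subgaussian. Apply Markov's inequality to

$$\exp\Big\{\frac{m_i}{4\sigma^2}\sum_{k\in S_i}(\hat\mu_{k,i}-\mu_k)^2\Big\}.$$

By (8), round $i$ violates (E2) with probability at most $2^{n_i/2}e^{-n_i}\le e^{-n_i/5}$.

**(E3) In every early round with $4\epsilon_i\ge\gamma$, fewer than $n_i/3$ of the original $n$ entries have $\mu_k\ge\alpha-4\epsilon_i$.** By Lemma 2, this count is binomial with mean at most $n_i/16$. Round $i$ violates (E3) with probability at most $(3e/16)^{n_i/3}\le e^{-n_i/5}$.

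The sizes of the early rounds are distinct powers of two, so the $r$-th smallest is at least $rx/4$. All three events therefore hold except with probability at most

$$e^{-x/16}+2\sum_{r\ge1}e^{-rx/20}\le5e^{-x/20}.$$

Assume that they hold. Only one entry survives the last round, and $x/4>1$, so there is a first round $i$ in which a steady entry is dropped. All steady entries belong to $S_i$, so this round is early.

Every $k\in S_{i+1}$ has a sample mean at least that of the dropped entry, so $\hat\mu_{k,i}\ge\alpha-\epsilon_i$. Define the shortfalls $f_k=(\alpha-\epsilon_i-\mu_k)_+$. Then $f_k\le|\hat\mu_{k,i}-\mu_k|$ on $S_{i+1}$, and (E2) gives

$$\frac1{|S_{i+1}|}\sum_{k\in S_{i+1}}f_k^2\le2\epsilon_i^2.\tag{9}$$

By (9), at least $7/9$ of the entries of $S_{i+1}$ have $f_k\le3\epsilon_i$, and hence $\mu_k\ge\alpha-4\epsilon_i$. Their number is at least $7n_i/18>n_i/3$. By (E3), this forces $4\epsilon_i<\gamma$.

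These entries thus have $\mu_k>\alpha-\gamma=Q_2$, so they carry the label $a^*$. The snapshot $\pi_{j,i}$ is therefore uniform on more than half of $S_{i+1}$. By (9), its mean squared shortfall is at most $4\epsilon_i^2$, so its mean shortfall is at most $2\epsilon_i$. Finally,

$$V(\pi_{j,i})\ge\alpha-3\epsilon_i\ge\alpha-3\gamma/4=Q_2+\gamma/4.\qquad∎$$

## B Proofs for the Tree

### B.1 Proof of Theorem 3

A sample from a candidate differs from its value by the simulation noise plus the deviation of a $[0,1]$-valued variable from its mean. By Hoeffding's lemma, this difference is subgaussian with variance proxy $\sigma^2+1/4\le2\sigma^2$. Hence, conditionally on the past, a match of size $m'$ is won by a candidate that is worse by at least $y$ with probability at most

$$\exp\{-m'y^2/(8\sigma^2)\}.\tag{10}$$

Let $g$ be the class of $\pi$ and put $m=T2^{-g}>Tw/2$. If the class is discarded, then $Tw<2$ and the claim is vacuous.

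Otherwise, give $\pi$ a token, and pass the token to the winner of every match its holder plays. The final champion holds the token. The schedule of these matches does not depend on their outcomes. For each $r\ge0$, it contains at most one knockout match of size $\lceil(3/2)^rm\rceil$ and at most one championship match of size $2^rm$, and it contains no others.

Allow each match with index $r$ a loss in value of less than $y_r=(\epsilon/20)(0.9)^r$. Since $2\sum_ry_r=\epsilon$, the champion has value above $V(\pi)-\epsilon$ if all allowances are respected.

Put $z=m\epsilon^2/(3200\sigma^2)$. Since $(1.5\cdot0.81)^r\ge1+r/5$, (10) bounds the probability that some allowance is violated by

$$2\sum_{r\ge0}e^{-z(1+r/5)}=\frac{2e^{-z}}{1-e^{-z/5}}.$$

For $z\ge2$ this is at most $8e^{-z}$, and for $z<2$ we have $8e^{-z}>1$. The theorem follows from $z\ge Tw\epsilon^2/(6400\sigma^2)$. ∎

### B.2 Proof of Theorem 4

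Consider the epoch with parameter $T$, and let $X=T\rho_j2^{-j}\eta$. We show that it fails to recommend $a^*$ with probability at most $13\exp\{-2^{-10}X\}$. If bracket $j$ is not run, then $X<2$ and there is nothing to prove.

Otherwise, the size of the bracket satisfies $n\eta\ge X/2$. By Theorem 2, except with probability $5e^{-X/40}$, some snapshot $\pi_{j,i}$ with $2^i\le4/\eta$ has value at least $Q_2+\gamma/4$. Condition on the outcomes of all brackets and fix such a snapshot.

Write $\lambda_\eta=\log_2(2/\eta)$ and $\lambda_\beta=\log_2(2/\beta)$. Then $i+1\le\lambda_\eta+2\le3\lambda_\eta$, so the snapshot has weight at least $\rho_j/(18\lambda_\eta^2)$. Apply Theorem 3 with $\epsilon=\gamma/4$. Since $6400\cdot16\cdot18\le2^{21}$, the champion has value greater than $Q_2$ except with probability

$$8\exp\Big\{-2^{-21}\,\frac{T\rho_j\gamma^2}{\sigma^2\lambda_\eta^2}\Big\}.\tag{11}$$

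Such a champion contains a plan with mean above $Q_2$. All its plans share one root action, so that action is $a^*$.

To simplify (11), write $\eta=\beta2^{-u}$ with $u\ge0$. Then $\lambda_\eta=\lambda_\beta+u\le(1+u)\lambda_\beta$, and

$$\eta\lambda_\eta^2\le(1+u)^22^{-u}\beta\lambda_\beta^2\le4\beta\lambda_\beta^3.$$

The assumption on $j$ now gives

$$\gamma^2/\sigma^2\ge2^{13-j}\beta\lambda_\beta^3\ge2^{11-j}\eta\lambda_\eta^2.$$

So (11) is at most $8\exp\{-2^{-10}X\}$. Adding $5e^{-X/40}$ proves the claim for one epoch.

The lengths of the epochs are deterministic, and those up to parameter $T$ use fewer than $48T$ simulations in total. For $t\ge48$, the last completed epoch therefore has $T>t/96$. This proves (6), which is vacuous for $t<48$.

For (7), take $j=\lceil\log_2(2^{13}M)\rceil$. Then $2^j\le2^{14}M$. For universal constants $c_1,c_2>0$, the weights (5) satisfy

$$\rho_j\ge\frac{c_1}{(j+3)\log^2(j+3)}\ge\frac{c_2}{\psi(M)}.$$

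This gives the first inequality. The second follows from (3), because $\psi$ is increasing and $\psi(9y)/\psi(y)$ is bounded for $y\ge1$. ∎

### B.3 Proof of Theorem 5

Suppose that $R=\sum_jr_j<\infty$. Run MiTS with the uniform rollout policy, with $\rho_{j+17}=r_j/R$ for $j\ge4$ and all other weights zero. On a problem in $\mathcal C(j,\eta)$, take $\gamma=\Delta_j$. By (3), $2^{13}M\le2^{j+17}$. Applying (6) at level $j+17$ gives

$$\mathbb P(a_t\ne a^*)\le13\exp\{-2^{-34}\,t\eta\Delta_j^2r_j/R\}.$$

Conversely, suppose that statement 1 holds, and fix $\eta=1/16$. For each $t$, apply Theorem 1 to a complete binary tree with zero intermediate rewards and at least $1280t+144$ leaves. This yields numbers $\kappa_j(t)$ summing to at most one, with corresponding problems in $\mathcal C(j,\eta)$. Comparing the lower and upper bounds on those problems gives

$$c\,r_j\le5120\,\kappa_j(t)+\frac{\log(8C_j)}{t\eta\Delta_j^2}.$$

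Sum over $4\le j\le J$ and let $t\to\infty$. We obtain $c\sum_{j=4}^Jr_j\le5120$ for every $J$, so the series converges. ∎
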